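# Four-Player Nash Equilibria with Prescribed Probabilities of Degree at Most Nine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider games with two actions per player, integer payoffs, and a unique Nash equilibrium, which is fully mixed. We prove that a number in $(0,1)$ is an equilibrium probability of such a 4-player game if and only if it is algebraic of degree at most 9. We also determine exactly which pairs of numbers can be prescribed for two of the four players. The least number of players that suffices for every number of degree $d$ in $(0,1)$ is $\log_2 d+O(\log\log d)$.

*Keywords:* Nash equilibrium, algebraic number, inverse problem. *MSC 2020:* 91A06, 91A10.

## 1. Introduction

If a 2-player game with integer payoffs has a unique Nash equilibrium (NE), its probabilities are rational. With three players they can be irrational. Orzech and Rinard (2025) showed that with four players and two actions each they can be *irradical*, that is, not expressible by radicals. The probabilities in their game $G_4$ have degree 6 and Galois group $S_6$. Orzech and Rinard (2026) then obtained, for each $n\ge4$, an $n$-player example of degree $!n$ with Galois group $S_{!n}$. Here $!n$ is the number of derangements, which is $1,2,9,44,265$ for $n=2,\dots,6$.

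In these results the probabilities are whatever the game produces. We ask the inverse question: given a number, is there a game with a given number of players that produces it?

Throughout, every player has two actions, and $x_i$ is the probability that player $i$ plays the first one. We say that *$n$ players force* $\alpha$ if some $n$-player game with integer payoffs has a unique NE, this NE is fully mixed, and $x_1=\alpha$. They force the pair $(\alpha,\beta)$ if in addition $x_2=\beta$. We do not bound the payoffs, since a bound would leave only finitely many games.

Our main result is that **four players force $\alpha\in(0,1)$ if and only if $\alpha$ is algebraic of degree at most 9** (Proposition 4.2). All four probabilities can be made to generate $\mathbb Q(\alpha)$. So there is no further restriction on the field, the Galois group, or the position of the conjugates. For example, four players force $\cos(2\pi/19)$, and they force the root in $(0,1)$ of $t^7-7t+3$, whose Galois group is the simple group of order 168.

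We deduce this from a classification of pairs (Proposition 4.1), in which there are three obstructions besides the degree. For example, if $\alpha=2^{-1/9}$, then four players force $(\alpha,\alpha^3)$ but neither $(\alpha,\alpha)$ nor $(\alpha,\alpha^2)$. The game $G_4$ is extremal for one of these obstructions. Its NE satisfies $x_4=(1-x_1)/(2-x_1)$, and 6 is the largest degree compatible with a relation of this kind.

The proof has two parts. First, under a mild condition, a nonsingular real solution of the indifference equations becomes the unique NE after changing signs and rescaling all but two of the variables. Second, eliminating $x_3$ and $x_4$ from the equations of a 4-player game leaves two curves, of bidegrees $(2,3)$ and $(3,2)$. In general they meet in 13 points, of which 9 are solutions and 4 are artifacts of the elimination. We reverse this process. We pass two such curves through the conjugates of $(\alpha,\beta)$, arrange that four of the other intersection points split into two pairs defined over $\mathbb Q$, and recover players 3 and 4 from these pairs.

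We also show that for $n\ge6$ the bound $!n$ on the degree is no longer the only obstruction (Proposition 5.1). The least number $N(d)$ of players that force every number of degree $d\ge2$ in $(0,1)$ satisfies
$$\log_2d-\log_2\log_2d<N(d)\le\lceil\log_2(d+2)\rceil+1$$
(Proposition 5.2). Whether five players force every number of degree at most 44 remains open.

Earlier results that prescribe a number let the game grow with its degree. Bubelis (1979) obtains every real algebraic number as an equilibrium payoff of a 3-player game with many actions. Datta (2003) realizes every real algebraic variety, up to isomorphism, as a set of fully mixed NEs. Levy (2016) and Vigeral and Viossat (2016) realize nonempty compact semialgebraic subsets of a cube as projections of NE sets. Vigeral and Viossat also treat integer payoffs, and we borrow their use of repeated squaring. Their gadgets spend two players on each squaring, hence about $2\log_2d$ players on degree $d$. Their lower bound, which concerns sets, has order $\log d/\log\log d$ in dimension one. Proposition 5.2 determines the leading term for single numbers.

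The count $!n$ for generic games is due to McKelvey and McLennan (1997). Orzech and Rinard (2026) attain it by applying Hilbert irreducibility near a cyclic matching pennies game, a type of game that appears in Jordan (1993). That method yields some number of degree $!n$, but not a prescribed one. Our Lemma 2.1 iterates the cycle and perturbation arguments from their proof.

**Paper organization.** Section 2 gives the setup, the algebra background, and three lemmas for general $n$. Sections 3 and 4 treat three and four players. Section 5 treats five players and up.

## 2. Setup and lemmas

A *system* is a tuple $f=(f_1,\dots,f_n)$ of polynomials in $x_1,\dots,x_n$ such that $f_i$ has degree at most 1 in each variable and does not involve $x_i$. A game defines a system, where $f_i$ is player $i$'s expected payoff from the first action minus that from the second. Every real system arises in this way, from the payoffs $u_i=x_if_i$. A profile $x\in[0,1]^n$ is a NE exactly when, for every $i$,
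$$f_i(x)>0\Rightarrow x_i=1,\qquad f_i(x)<0\Rightarrow x_i=0.\tag{1}$$

We also speak of NEs of $f$ on any product of closed intervals, replacing 1 and 0 in (1) by the upper and lower endpoints. If the coefficients and endpoints are rational, then rescaling each interval to $[0,1]$ and clearing denominators gives a game with integer payoffs and the corresponding NEs.

A zero of $f$ is *regular* if the Jacobian $J=(\partial f_i/\partial x_j)$ is invertible there. We call $\beta$ a *degree-$e$ function* of $\alpha$ if $\beta=\varphi(\alpha)$ for a rational function $\varphi\in\mathbb Q(t)$ of degree exactly $e$.

### 2.1 Algebra background

Let $X=\mathbb P^1\times\mathbb P^1$ over $\mathbb C$, with affine coordinates $x_1,x_2$. Let $V_{a,b}$ be the space of forms of bidegree $(a,b)$. It has dimension $(a+1)(b+1)$ for $a,b\ge0$ and is zero otherwise. A *ruling* is a vertical line $x_1=c$ or a horizontal line $x_2=c$, where $c\in\mathbb P^1$. Two forms *meet transversally* if their differentials are independent at every common zero. *General* means in a suitable nonempty Zariski open set.

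We use four standard tools; see Griffiths and Harris (1978).

**Bézout.** Coprime forms of bidegrees $(a,b)$ and $(a',b')$ have $ab'+a'b$ common zeros, counted with multiplicity.

**Cayley–Bacharach.** Let $F,G$ have bidegrees $\mathbf a,\mathbf b$ and meet transversally. A form of bidegree $\mathbf a+\mathbf b-(2,2)$ that vanishes at all but one of their common zeros vanishes at all of them.

**Noether.** With $F,G$ as above, let $H$ have bidegree $\mathbf c$ and vanish at their common zeros. Suppose that the two entries of $\mathbf c-\mathbf a-\mathbf b$ are both $\ge-1$ or both $\le-1$. Then $H\in F\,V_{\mathbf c-\mathbf a}+G\,V_{\mathbf c-\mathbf b}$. This follows from the Koszul sequence of $F,G$, because $H^1(X,\mathcal O(\mathbf c-\mathbf a-\mathbf b))=0$ by the Künneth formula.

**Bertini.** Let $N_1,N_2$ be nonzero linear spaces of forms, and let $\Sigma_i$ be the common zero set of $N_i$. Let $Z$ be a finite set, and suppose that

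- (B1) $\Sigma_1\cap\Sigma_2=Z$;
- (B2) for each $i$, no square of a nonconstant form divides all members of $N_i$;
- (B3) at each point of $Z$, some $F_1\in N_1$ and $F_2\in N_2$ have independent differentials.

Then general $F_1\in N_1$ and $F_2\in N_2$ meet transversally.

Indeed, outside $\Sigma_1\cup\Sigma_2$ this is the usual Bertini theorem, and on $Z$ it follows from (B3). By (B2), a general $F_1$ is smooth at all but finitely many points of $\Sigma_1$. The space $N_2$ has no base points on $\Sigma_1\setminus\Sigma_2$. So on that set a general $F_2$ avoids the exceptional and isolated points and crosses the rest transversally. The set $\Sigma_2\setminus\Sigma_1$ is symmetric.

### 2.2 Making a zero the unique NE

**Lemma 2.1.** Let $x^*$ be a regular real zero of a system $f$ with rational coefficients. Suppose that $x_1^*,x_2^*\in(0,1)$ and that $J_{12}J_{21}\ne0$ at $x^*$. Then $n$ players force $(x_1^*,x_2^*)$, by a game whose NE $x$ satisfies $\mathbb Q(x_i)=\mathbb Q(x_i^*)$ for every $i$.

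*Proof.* For each player $i$ we will multiply $f_i$ by a sign and choose an interval with rational endpoints that has $x_i^*$ in its interior. Call a set $S$ of players *settled* if these choices have been made for all $i\in S$, and:

- the principal submatrix $J_S$ is invertible;
- when $x_j$ is frozen at $x_j^*$ for all $j\notin S$, the only NE among the players of $S$ is $x_S^*$.

Give players 1 and 2 the interval $[0,1]$. With the others frozen, $f_1=J_{12}(x_2-x_2^*)$ and $f_2=J_{21}(x_1-x_1^*)$. Choose the signs so that $J_{12}J_{21}<0$. This is a matching pennies game, so $\{1,2\}$ is settled. It now suffices to enlarge any settled set $S\ne[n]$.

Let $x_{-S}$ be close to $x^*_{-S}$. Limits of NEs are NEs, so by compactness every NE among the players of $S$ is close to $x_S^*$. It is therefore interior and solves $f_i=0$ for all $i\in S$. By the implicit function theorem it equals $\psi(x_{-S})$ for a smooth function $\psi$.

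For $i\notin S$ put $g_i=f_i(\psi(x_{-S}),x_{-S})$. The Jacobian $M$ of $(g_i)_{i\notin S}$ at $x^*_{-S}$ is the Schur complement of $J_S$ in $J$, so it is invertible. Hence the directed graph with an arc $i\to j$ whenever $M_{ij}\neq0$ has a cycle, possibly a loop.

Take a shortest cycle, with vertex set $T$ and successor map $\pi$. It has no chords, so the only nonzero entries of $M_T$ are the entries $m_i=M_{i,\pi(i)}$. In particular $\det J_{S\cup T}=\det J_S\det M_T\ne0$. Choose the signs for $T$ so that $\prod_{i\in T}m_i<0$. Give each $i\in T$ an interval whose endpoints are at distance between $\varepsilon$ and $2\varepsilon$ from $x_i^*$, where $\varepsilon>0$ is small.

Freeze the players outside $S\cup T$ at $x^*$ and consider a NE of the rest. Put $\xi=x_T-x_T^*$ and use the maximum norm. The players of $S$ follow $\psi$, so for $i\in T$,
$$f_i=m_i\,\xi_{\pi(i)}+O(\|\xi\|^2).$$
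Suppose that $\xi\ne0$, and call $j$ *large* if $|\xi_j|\ge\|\xi\|/2$. Some index is large. If $\pi(i)$ is large, then for small $\varepsilon$ the sign of $f_i$ is that of $m_i\xi_{\pi(i)}$. So $x_i$ is the corresponding endpoint, and
$$|\xi_i|\ge\varepsilon\ge\|\xi\|/2,\qquad \operatorname{sgn}\xi_i=\operatorname{sgn}(m_i)\operatorname{sgn}\xi_{\pi(i)}.$$
Thus every index is large. Multiplying the sign relations gives $\prod m_i>0$, a contradiction. Therefore $\xi=0$ and $x_S=x_S^*$, so $S\cup T$ is settled. ∎

### 2.3 Two restrictions

The next lemma extends the generic count to degenerate games by a standard perturbation, and adds a dimension count.

**Lemma 2.2.** Let $n\ge2$, and let $x$ be the unique NE of an $n$-player game with integer payoffs.

(a) $[\mathbb Q(x_1,\dots,x_n):\mathbb Q]\le\ !n$.

(b) For each $d>n(2^{n-1}-1)$ there is a nonzero polynomial $\Phi$ in $d$ variables, depending only on $n$ and $d$, with the following property. If $x_1$ has degree $d$, then $\Phi$ vanishes at the non-leading coefficients of its monic minimal polynomial.

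*Proof.* A *face* consists of a set $S\subseteq[n]$ and values $x_j\in\{0,1\}$ for $j\notin S$. Its equations are $f_i=0$ for $i\in S$, homogenized on $(\mathbb P^1)^S$. Let $\Omega$ be the set of systems for which every face has finitely many solutions.

The set $\Omega$ is defined over $\mathbb Q$ and invariant under rescaling each $f_i$. It is Zariski open by semicontinuity of fiber dimension. It is nonempty because each equation of a face ranges over a linear system without base points. For a system in $\Omega$, the multihomogeneous Bézout theorem bounds the number of solutions of a face by the coefficient of $\prod_{j\in S}h_j$ in $\prod_{i\in S}\sum_{j\in S\setminus\{i\}}h_j$. This coefficient is $!|S|$, which is at most $!n$.

Let $f$ be the system of the game, and choose $g\in\Omega$ with rational coefficients. Then $f+\varepsilon g\in\Omega$ for transcendental $\varepsilon$. The Puiseux series in $\varepsilon$ with real algebraic coefficients form a real closed field, and Nash's existence theorem holds over it by Tarski's transfer principle (see Basu et al., 2006). So $f+\varepsilon g$ has a NE $x(\varepsilon)$ over this field. Its constant term satisfies (1) for $f$, and therefore equals $x$.

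The point $x(\varepsilon)$ solves the equations of some face. The group $\operatorname{Gal}(\overline{\mathbb Q}/\mathbb Q)$ acts on the coefficients of Puiseux series over $\overline{\mathbb Q}$ and permutes the solutions of this face. So every conjugate of $x$ is the constant term of one of at most $!n$ solutions. This proves (a).

For (b), consider the tuples $(z_1,\dots,z_d)$ whose entries are first coordinates of solutions of a single face of a single system in $\Omega$. Each system contributes finitely many tuples. Up to rescaling, the systems form a variety of dimension $n(2^{n-1}-1)<d$. So a nonzero polynomial $\Psi$ over $\mathbb Q$ vanishes on all these tuples. Multiplying its permuted copies, we may take $\Psi$ symmetric. Evaluating it at conjugates of $x_1(\varepsilon)$ and taking constant terms shows that it vanishes at the $d$ conjugates of $x_1$. Writing $\Psi$ in the elementary symmetric functions gives $\Phi$. ∎

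### 2.4 Repeated squaring

**Lemma 2.3.** Let $n\ge3$, let $\alpha\in(0,1)$ be algebraic of degree at most $2^{n-1}-2$, and let $\beta\in(0,1)$ be a degree-1 function of $\alpha$. Then $n$ players force $(\alpha,\beta)$, with every $x_i$ generating $\mathbb Q(\alpha)$.

*Proof.* Define
$$f_{j+1}=x_j-x_1x_2\cdots x_{j-1}\quad(2\le j\le n-1),\qquad f_2=x_n-x_1\prod_{j=3}^{n-1}x_j.$$
These equations successively determine $x_2,\dots,x_n$ from $x_1=t$. They give $x_j=t^{w_j}$, where $w_1=1$, $w_j=2^{j-2}$ for $2\le j\le n-1$, and $w_n=2^{n-2}-1$.

If $\alpha'\neq\alpha$ is a conjugate of $\alpha$ and $w\ge1$, then $(\alpha-a)^w-(\alpha'-a)^w$ is a nonzero polynomial in $a$. Hence
$$(\alpha-a)^w\text{ generates }\mathbb Q(\alpha)\text{ for all but finitely many }a\in\mathbb Q.\tag{2}$$
Choose $\theta=\alpha-a\neq0$ so that every $\theta^{w_j}$ generates $\mathbb Q(\alpha)$. Let $P$ be the minimal polynomial of $\theta$.

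The subset sums of $w_2,\dots,w_n$ cover $0,\dots,2^{n-1}-2$. So there is a rational polynomial $f_1(x_2,\dots,x_n)$, of degree at most 1 in each variable, with $f_1(t^{w_2},\dots,t^{w_n})=P(t)$. Since $\theta$ is a simple root of $P$, the point $x^*=(\theta^{w_j})_j$ is a regular zero of $f$.

We have $J_{21}\ne0$ because $\theta\ne0$. The polynomial $x_n-x_2\cdots x_{n-1}$ vanishes on the curve $x_j=t^{w_j}$ and has nonzero $x_2$-derivative at $x^*$. Adding it to $f_1$ if necessary, we also have $J_{12}\ne0$.

Finally, apply degree-1 substitutions over $\mathbb Q$ in $x_1$ and $x_2$ that move the first two coordinates of $x^*$ to $\alpha$ and $\beta$, and clear denominators. The result is again a system. The rows and columns of its Jacobian at the zero change only by nonzero factors, so Lemma 2.1 applies. ∎

## 3. Three players

**Proposition 3.1.** Three players force $\alpha\in(0,1)$ if and only if $\alpha$ is algebraic of degree at most 2.

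*Proof.* Apply Lemma 2.2(a), and Lemma 2.3 with $\beta=\alpha$. For $n=3$ both bounds equal 2. ∎

For four players these lemmas give the bounds 9 and 6, so a different construction is needed.

## 4. Four players

**Proposition 4.1.** Let $\alpha,\beta\in(0,1)$, $K=\mathbb Q(\alpha,\beta)$ and $d=[K:\mathbb Q]$. Four players force $(\alpha,\beta)$ if and only if all of the following hold:

1. $d\le9$;
2. $[K:\mathbb Q(\alpha)]\le3$ and $[K:\mathbb Q(\beta)]\le3$;
3. $d\le6$ if $\beta$ is a degree-1 function of $\alpha$;
4. $d\le8$ if one of $\alpha,\beta$ is a degree-2 function of the other.

When they hold, the game can be chosen so that each of $x_3,x_4$ generates $K$.

**Proposition 4.2.** Four players force $\alpha\in(0,1)$ if and only if $\alpha$ is algebraic of degree at most 9. In that case the game can be chosen so that each $x_i$ generates $\mathbb Q(\alpha)$.

*Proof, given Proposition 4.1.* Necessity is Lemma 2.2(a). Conversely, use (2) to choose a rational $a\in(0,\alpha)$ such that $\beta=\theta^3$ generates $\mathbb Q(\alpha)$, where $\theta=\alpha-a$. Conditions 1 and 2 hold.

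The exponents $i+3j$ with $0\le i,j\le2$ are distinct. So a nonzero rational relation between $\alpha$ and $\beta$ of bidegree $(1,1)$, $(2,1)$ or $(1,2)$ gives a nonzero polynomial of degree at most 4, 5 or 7, respectively, that vanishes at $\theta$. Hence conditions 3 and 4 hold as well. ∎

The rest of this section proves Proposition 4.1.

### 4.1 The conditions are necessary

Let $x^*$ be the NE of a game that forces $(\alpha,\beta)$, and let $f$ be its system. Condition 1 follows from Lemma 2.2(a).

Every zero of $f$ in $(0,1)^4$ is a NE, so $x^*$ is an isolated real zero. Also, no $f_i$ is the zero polynomial. Otherwise every value of $x_i$ would extend to a NE, by Nash's theorem for the other three players.

Suppose that condition 2, 3 or 4 fails. After possibly exchanging players 1 and 2, we have $\beta=\varphi(\alpha)$ for a rational function $\varphi$ of degree $e$ over a field $k\subset\mathbb R$, as follows.

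| failed condition | $k$ | $e$ | $D=[k(\alpha):k]$ |
|---|---|---|---|
| 2 | $\mathbb Q(\beta)$ | 0 | $\ge4$ |
| 3 | $\mathbb Q$ | 1 | $\ge7$ |
| 4 | $\mathbb Q$ | 2 | $\ge9$ |

A polynomial in $k[t]$ of degree less than $D$ that vanishes at $\alpha$ is zero. We use this to show that $x^*$ is not isolated.

Substitute $x_1=t$ and $x_2=\varphi(t)$, and clear the denominator of $\varphi$. The degrees of $f_1,f_2,f_3,f_4$ in $t$ are now at most $e,\ 1,\ e+1,\ e+1$.

Write $f_4=a(t)x_3+b(t)$. If $a(\alpha)=0$, then $b(\alpha)=0$, and so $a=b=0$. Thus either $f_4$ has become zero, or it gives $x_3=-b(t)/a(t)$ for $t$ near $\alpha$. The same holds for $f_3$ and $x_4$. There are three cases.

**Case 1: neither $f_3$ nor $f_4$ has become zero.** Substitute for $x_3$ and $x_4$ and clear denominators. Then $f_1$ and $f_2$ become polynomials in $t$ of degrees at most $3e+2$ and $2e+3$. Both bounds are less than $D$, so both polynomials are zero. This gives a real curve of zeros through $x^*$.

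In the other two cases $e\le1$, because a nonzero form of bidegree $(1,1)$ cannot vanish on the graph of a degree-2 function.

**Case 2: exactly one has become zero, say $f_3$.** Substitute for $x_3$ and clear denominators. Then $f_i=a_i(t)x_4+b_i(t)$ for $i=1,2$, with degrees in $t$ at most $2e+1$ and $e+2$. The polynomial $a_1b_2-a_2b_1$ vanishes at $\alpha$ and has degree at most $3e+3<D$, so it is zero. If some $a_i(\alpha)\neq0$, then $x_4=-b_i(t)/a_i(t)$ gives a real curve of zeros through $x^*$. Otherwise $x_4$ can vary freely at $t=\alpha$.

**Case 3: both have become zero.** Write $f_i=a_ix_4+b_i$ for $i=1,2$, with $a_i,b_i\in k[t,x_3]$. If both $a_i$ vanish at $(\alpha,x_3^*)$, then $x_4$ can vary freely. Otherwise, since $x^*$ is isolated, $(\alpha,x_3^*)$ is an isolated real zero of
$$R=a_1b_2-a_2b_1=R_2(t)x_3^2+R_1(t)x_3+R_0(t),\qquad \deg R_j\le e+1.$$
So $R(\alpha,\cdot)$ is nonzero, and $x_3^*$ is a double root of it by the implicit function theorem. In particular $R_2(\alpha)\ne0$. The discriminant $R_1^2-4R_0R_2$ vanishes at $\alpha$ and has degree at most $2e+2<D$, so it is zero. Then $x_3=-R_1(t)/(2R_2(t))$ is a real curve of zeros of $R$ through $(\alpha,x_3^*)$.

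Each case is a contradiction, so conditions 1–4 are necessary.

### 4.2 Two curves through the conjugates

Now assume conditions 1–4. If $\beta$ is a degree-1 function of $\alpha$, then $d\le6$ and Lemma 2.3 applies. This covers $d\le2$, except when one number is rational and the other is quadratic. In that case say $\beta\in\mathbb Q$ and $\alpha^2+b\alpha+c=0$ with $b,c\in\mathbb Q$. Then Lemma 2.1 applies to the zero $(\alpha,\beta,\alpha,\alpha)$ of
$$f_1=x_2-\beta,\quad f_2=x_1-x_3,\quad f_3=x_4-x_1,\quad f_4=x_1x_3+bx_1+c.$$

For the rest of the section, $d\ge3$ and $\beta$ is not a degree-1 function of $\alpha$. Let $Z\subset X$ be the set of the $d$ conjugates of $(\alpha,\beta)$. Let
$$I\subset V_{2,2},\qquad N_1\subset V_{2,3},\qquad N_2\subset V_{3,2}$$
be the subspaces of forms that vanish on $Z$. They have rational bases because $Z$ is Galois invariant, and $\dim N_i\ge12-d\ge3$.

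**Lemma 4.3.** General $F_1\in N_1$ and $F_2\in N_2$ meet transversally, in 13 points. If $d=9$, then $\dim I\le1$.

*Proof.* We verify (B1)–(B3) in four cases.

**Case 1: the numbers $\alpha^i\beta^j$ with $0\le i,j\le2$ span $K$.** Equivalently, $Z$ imposes independent conditions on $V_{2,2}$, so $\dim I=9-d$. For each $z=(z_1,z_2)\in Z$, choose $E_z\in V_{2,2}$ that vanishes on $Z\setminus\{z\}$ but not at $z$. Then
$$(x_2-z_2)E_z\in N_1,\qquad(x_1-z_1)E_z\in N_2,$$
which gives (B3).

The forms $E_z$ together with $I$ span $V_{2,2}$, so they have no common zero. Every point of $\Sigma_1\cup\Sigma_2$ is a common zero of $I$. A point of $\Sigma_1\cap\Sigma_2$ outside $Z$ would also be a zero of every $E_z$, which proves (B1).

For the same reason, $\Sigma_1$ lies in the union of the rulings $x_2=z_2$. The form $(x_2-z_2)E_z$ contains this ruling only once. This proves (B2) for $N_1$, and $N_2$ is symmetric.

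In the remaining cases $\dim I\ge10-d\ge1$. Every nonzero rational member of $I$ has a factor $\Gamma$ that is irreducible over $\mathbb Q$ and vanishes on $Z$. If $\Gamma$ involved only one variable, then $\alpha$ or $\beta$ would have degree at most 2, and condition 2 would put us in Case 1. Bidegree $(1,1)$ is excluded because $\beta$ is not a degree-1 function of $\alpha$. So $\Gamma$ has bidegree $(2,1)$, $(1,2)$ or $(2,2)$.

**Case 2: some such $\Gamma$ has bidegree $(2,1)$ or $(1,2)$.** By symmetry take $(2,1)$. The curve $\Gamma$ is the graph of a degree-2 function, so it is isomorphic to $\mathbb P^1$.

Restriction to $\Gamma$ sends $V_{2,2}$ and $V_{2,3}$ to binary forms of degrees 6 and 8. The kernels are $\Gamma V_{0,1}$ and $\Gamma V_{0,2}$, so both maps are onto by a dimension count. The first map shows that $d\ge8$, since we are not in Case 1. By condition 4, $d=8$.

The second map then gives a member of $N_1$ that meets $\Gamma$ transversally, exactly in $Z$. Since $N_1\supseteq\Gamma V_{0,2}$ and $N_2\supseteq\Gamma V_{1,1}$, we get $\Sigma_1=Z$, and (B1)–(B3) follow.

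In the last two cases every nonzero rational member of $I$ is irreducible over $\mathbb Q$. Then $\dim I\le3$, because otherwise a nonzero rational member would vanish on the ruling $x_1=0$. Hence $d\ge7$. We will use that two coprime rational forms have the same intersection multiplicity at all points of $Z$.

**Case 3: $d\in\{7,8\}$.** Take independent rational $E,E'\in I$. They are coprime and have 8 common zeros with multiplicity, so they meet transversally. If $d=7$, then Cayley–Bacharach and Noether show that $E,E'$ span $I$, contradicting $\dim I\ge3$. So $d=8$, and $E,E'$ meet exactly in $Z$. Their multiples in $N_1$ and $N_2$ give (B1)–(B3).

**Case 4: $d=9$.** By Bézout, $I$ is spanned by one rational form $E$. Its multiples form a 2-dimensional subspace of $N_i$, so there is a rational $G_i\in N_i$ coprime to $E$. The forms $E$ and $G_i$ have 10 common zeros with multiplicity. Hence they meet transversally, in $Z$ and one more point $v_i$. Thus $\Sigma_i\subseteq Z\cup\{v_i\}$, and (B2) and (B3) hold.

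If $v_1=v_2$, then Noether gives $G_2\in EV_{1,0}+G_1V_{1,-1}=EV_{1,0}$, a contradiction. So (B1) holds too. ∎

### 4.3 Choosing the curves over the rationals

Call a tuple $(u_1,\dots,u_{9-d},p,q)\in X^{11-d}$ *good* if there are forms $F_1\in N_1$ and $F_2\in N_2$ that meet transversally, such that:

- their 13 common zeros are the points of $Z$, the points of the tuple, and two more points $r,s$;
- neither $\{p,q\}$ nor $\{r,s\}$ lies on a ruling.

Say that a pair of points *separates* $Z$ if no nonzero form in $V_{1,1}$ vanishes on the pair and on two points of $Z$. A general pair separates $Z$.

**Lemma 4.4.** There is a good tuple of rational points such that both $\{p,q\}$ and $\{r,s\}$ separate $Z$, and no two of the $u_i$ lie on a ruling. For this tuple, $F_1$ and $F_2$ can be taken rational, and $\{r,s\}$ is Galois invariant.

*Proof.* We first show that a good tuple exists over $\mathbb C$. Take general $F_1,F_2$ as in Lemma 4.3. No ruling is a component of both, so a ruling contains at most three of their 13 common zeros. We claim that there are four common zeros outside $Z$ with no three on a ruling.

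If $d\le8$, take any five common zeros outside $Z$. Two distinct rulings share at most one point. So at most two triples of the five lie on rulings, and if there are two, they share a point. Deleting a suitable point proves the claim.

If $d=9$, suppose that three of the four remaining zeros lie on a horizontal ruling $\lambda=0$. This ruling misses $Z$. The form $F_1$ has degree 2 along it, so $\lambda$ divides $F_1$, and $F_1/\lambda\in I$. But $I\,V_{0,1}$ has dimension at most 2, so it does not contain a general $F_1\in N_1$. Vertical rulings are excluded in the same way, using $F_2$. This proves the claim.

The four points can be split into two pairs in three ways. At most one splitting has a pair on a horizontal ruling, and at most one has a pair on a vertical ruling. A remaining splitting $\{p,q\},\{r,s\}$ gives a good tuple.

Next we show that a good tuple determines $F_1$ and $F_2$ up to scalars. Let $F\in N_1$ vanish on the tuple. Choose $\ell\in V_{1,0}$ that vanishes at $r$ but not at $s$. The form $\ell F$ has bidegree $(3,3)$ and vanishes at the 12 common zeros other than $s$. By Cayley–Bacharach, $F(s)=0$. Likewise $F(r)=0$. Noether now gives $F\in\mathbb CF_1+F_2V_{-1,1}=\mathbb CF_1$. The argument for $F_2$ is symmetric.

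So $Z$ and a good tuple impose 11 independent conditions on each of the 12-dimensional spaces $V_{2,3}$ and $V_{3,2}$. Independence is a Zariski open condition on the tuple, and where it holds, $F_1$ and $F_2$ vary algebraically. Hence the good tuples form a nonempty Zariski open subset of $X^{11-d}$.

Each further requirement of the lemma is open on this subset. The requirements on $p,q$ and on the $u_i$ hold for a general tuple. Exchanging $(p,q)$ with $(r,s)$ preserves goodness, so the requirement on $r,s$ also holds on a nonempty open set. Since $X^{11-d}$ is irreducible and its rational points are Zariski dense, some rational tuple meets all the requirements.

For this tuple the linear conditions defining $F_1$ and $F_2$ are Galois invariant. So both forms can be taken rational, and then $\{r,s\}$ is invariant. ∎

### 4.4 The game

Fix the data of Lemma 4.4. Let $A_0,A_1$ be a rational basis of the forms in $V_{1,1}$ that vanish at $p,q$. Since $p,q$ are not on a ruling, $A_0$ and $A_1$ meet transversally, exactly in $p,q$. Define $B_0,B_1$ in the same way from $r,s$. Choose the bases so that $A_0$ and $B_0$ are nonzero at $(\alpha,\beta)$, and hence on $Z$.

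We claim that
$$F_1=\sum_{i,j\in\{0,1\}}\lambda_{ij}(x_2)A_iB_j,\qquad F_2=\sum_{i,j\in\{0,1\}}\mu_{ij}(x_1)A_iB_j\tag{3}$$
for some rational $\lambda_{ij}\in V_{0,1}$ and $\mu_{ij}\in V_{1,0}$.

By Noether, $F_1=A_0U_0+A_1U_1$ with $U_0,U_1\in V_{1,2}$. At each of $r,s$, the vector $(U_0,U_1)$ is a multiple of the nonzero vector $(A_1,-A_0)$. We may add $L\cdot(A_1,-A_0)$ to $(U_0,U_1)$ for any $L\in V_{0,1}$. Since $r,s$ have different second coordinates, $L$ can be chosen to make $U_0$ and $U_1$ vanish at both points. Noether then gives $U_i\in B_0V_{0,1}+B_1V_{0,1}$. The argument for $F_2$ is symmetric, so (3) has a solution over $\mathbb C$. It is a linear system with rational coefficients, so it has a rational solution.

Viewing the forms as polynomials in $x_1,x_2$, define the system
$$
\begin{aligned}
f_1&=\sum_{i,j}\lambda_{ij}(x_2)\,x_3^ix_4^j,&\qquad f_3&=B_0x_4-B_1,\\
f_2&=\sum_{i,j}\mu_{ij}(x_1)\,x_3^ix_4^j,& f_4&=A_0x_3-A_1.
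\end{aligned}
$$
It has the real zero
$$x^*=\Big(\alpha,\ \beta,\ \frac{A_1}{A_0}(\alpha,\beta),\ \frac{B_1}{B_0}(\alpha,\beta)\Big).$$
Near $x^*$, the equations $f_3=f_4=0$ express $x_3,x_4$ in terms of $x_1,x_2$. They turn $f_1$ and $f_2$ into $F_1/(A_0B_0)$ and $F_2/(A_0B_0)$. Since $F_1,F_2$ meet transversally, $x^*$ is regular.

Both pairs separate $Z$, so $A_1/A_0$ and $B_1/B_0$ are injective on $Z$. Thus each of $x_3^*,x_4^*$ has $d$ distinct conjugates and generates $K$.

It remains to check that $J_{12}J_{21}\ne0$. Write $f_1=w(x_3,x_4)+x_2w'(x_3,x_4)$ and suppose that $J_{12}=0$. Then $w$ and $w'$ vanish at all $d\ge3$ conjugates of $(x_3^*,x_4^*)$. No two of these points share a coordinate, and three such points determine a form of bidegree $(1,1)$ up to a scalar. So $f_1=\lambda(x_2)w_0(x_3,x_4)$, where $w_0$ vanishes at these points.

By (3), $F_1=\lambda E$, where $0\neq\lambda\in V_{0,1}$ and $E\in V_{2,2}$ vanishes on $Z\cup\{p,q,r,s\}$. The curve $F_1$ is smooth at these points, so the ruling $\lambda=0$ contains none of them. But $F_2$ meets this ruling in three distinct points, which must then be among the $u_i$. This contradicts Lemma 4.4. Hence $J_{12}\ne0$, and symmetrically $J_{21}\neq0$.

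Lemma 2.1 now gives a game that forces $(\alpha,\beta)$, with each of $x_3,x_4$ generating $K$. This completes the proof of Proposition 4.1. ∎

## 5. Five players and up

By Lemmas 2.2 and 2.3, a number in $(0,1)$ of degree between 10 and 14 is forced by five players and by no fewer. We do not know whether five players force every number of degree at most $!5=44$. From six players on, the corresponding statement is false.

**Proposition 5.1.** Let $n\ge2$ and $d>n(2^{n-1}-1)$. Then some $\alpha\in(0,1)$ of degree $d$ is not forced by $n$ players. For every $n\ge6$ this applies to $d=\ !n$.

*Proof.* Let $\Phi$ be as in Lemma 2.2(b). Consider the monic real polynomials $P$ of degree $d$ with $P(0)<0<P(1)$ whose coefficients are not a zero of $\Phi$. They form a nonempty open subset of $\mathbb R^d$.

The rationals of 2-adic valuation 1 are dense in $\mathbb R$, so this set contains a polynomial whose non-leading coefficients are all of that kind. It is irreducible by Eisenstein's criterion and has a root $\alpha\in(0,1)$. By Lemma 2.2(b), $n$ players do not force $\alpha$.

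For $n=6$ we have $!n=265>186=n(2^{n-1}-1)$. When $n\ge6$ increases by one, the left side grows by a factor of at least 6, and the right side by a factor less than 3. ∎

**Proposition 5.2.** For $d\ge2$, let $N(d)$ be the least $n$ such that $n$ players force every algebraic number of degree $d$ in $(0,1)$. Then
$$\log_2d-\log_2\log_2d<N(d)\le\lceil\log_2(d+2)\rceil+1.$$

*Proof.* The upper bound is Lemma 2.3 with $\beta=\alpha$. By Proposition 5.1, $n=N(d)$ satisfies $d\le n(2^{n-1}-1)<n2^n$. If $n\le\log_2d-\log_2\log_2d$, then $n2^n\le d$, a contradiction. ∎
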